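\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Din}{D_{t}^{\mathrm{in}}}
\newcommand{\Dbtw}{D_{t}^{\mathrm{btw}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Conditions for Cluster Separation by Diffusion Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much interaction between clusters can be tolerated before diffusion distances cease to separate them. Maggioni and Murphy bounded within-cluster and between-cluster diffusion distances in terms of a leakage parameter $\delta$ and a within-cluster spectral gap $1-\lambda$. Their bounds contain a factor that can be as large as $\sqrt n$ on $n$ points. We remove this factor, and give a second estimate, in terms of mixing times, in which $n$ does not appear. We then compute the exact asymptotic worst case of the ratio of within-cluster to between-cluster distance, at the best diffusion time, for any number $K$ of clusters of equal mass. This yields a sharp threshold for $\delta\ln n/(1-\lambda)$. For small gaps its value is approximately $3.24$ if $K=2$, $2.52$ if $K=3$, and $2.42$ for every $K\ge4$. The estimates give stronger guarantees for the LUND clustering algorithm. They also give the sharp threshold for bisection by the Fiedler vector, which answers a question of Boedihardjo, Deng and Strohmer.
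\end{abstract}

\section{Introduction}

Many clustering algorithms succeed as soon as they are given a metric in which every within-cluster distance is smaller than every between-cluster distance. Euclidean distance rarely has this property when clusters are elongated or curved. \emph{Diffusion distances} \citep{CL} adapt to such shapes: two points are compared through the laws, after $t$ steps, of random walks started from them. If the walk has had time to explore its cluster but not to leave it, these laws should depend on little except the cluster.

\citet{MM} turned this picture into a theorem, and used it to analyze their algorithm, \emph{learning by unsupervised nonlinear diffusion (LUND)}. Their proof compares the walk with a reducible chain in $\ell^1$, whereas diffusion distances are $\ell^2$ quantities. The change of norm costs a factor $\gamma(t)\in[1,\sqrt n]$, which is defined through the $t$-step transition matrix and is not controlled by the hypotheses. For clusters with a fixed spectral gap, the theorem alone therefore guarantees separation only when the leakage per step is of order $1/(\sqrt n\ln n)$ or smaller.

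We show that the correct order is $1/\ln n$, and find the constant. Two time scales are involved. Until a time $t_1$, walks from different points of one cluster can leak at different rates, which enlarges within-cluster distances. After $t_1$ all walks leak according to one averaged $K$-state chain. Diffusion distances, however, may reveal nothing until a later time $t_2$, and meanwhile the averaged chain distorts the configuration of the clusters.

\subsection{Major Contributions and Outline}

Our first contribution is a pair of \emph{explicit estimates on diffusion distances without the factor $\gamma(t)$}. They hold for reversible chains with clusters of any sizes and for any weight in the definition of the distance. One uses the spectral gaps of the clusters. The other uses their mixing times, and allows the one-step leakage to be replaced by the actual probability of escape.

Our second and main contribution is the \emph{exact worst-case ratio of within-cluster to between-cluster distance}. We prove an upper bound, and construct chains on which no diffusion time does better.

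Section \ref{sec:background} recalls the earlier theorem. Section \ref{sec:overview} summarizes our results and compares them with related work. The estimates and the extremal example are in Section \ref{sec:analysis}, and their consequences for clustering are in Section \ref{sec:guarantees}. Section \ref{sec:conclusions} concludes. One auxiliary estimate is proved in the Appendix.

\section{Background}\label{sec:background}

\subsection{Background on Diffusion Distances}

Let $X$ be a set of $n$ points, and let $P$ be an irreducible Markov matrix on $X$, reversible with respect to its stationary distribution $\pi$. The usual example is a symmetric kernel matrix with its rows normalized. Times are nonnegative integers, and $p_t(x,y)=P^t(x,y)$.

\begin{defn}
The \emph{diffusion distance} at time $t$ with weight $\nu:X\to(0,\infty)$ is
\[
D_t(x,y)=\|p_t(x,\cdot)-p_t(y,\cdot)\|_{\ell^2(\nu)}.
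\]
\end{defn}

The standard weight is $\nu=1/\pi$, for which $D_t$ is the Euclidean distance between diffusion maps. The estimates of \citet{MM} use $\nu=1$. The two are proportional when $P$ is symmetric.

We write $\|\cdot\|_q$ for the norm of $L^q(\pi)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. A self-adjoint operator $B$ satisfies $\|B\|_{2\to2}\le\|B\|_{1\to1}=\|B\|_{\infty\to\infty}$, and the last norm is the largest absolute row sum. Let $f_t^x=p_t(x,\cdot)/\pi$. Reversibility gives $f_t^x=P^tf_0^x$, so $\|f_t^x\|_2^2=p_{2t}(x,x)/\pi(x)$ is nonincreasing in $t$. For every function $g$,
\begin{equation}\label{eq:cnu}
\|\pi g\|_{\ell^2(\nu)}\le c_\nu\|g\|_2,\qquad c_\nu=\max_{x}\sqrt{\nu(x)\pi(x)}.
\end{equation}
For $\nu=1/\pi$ we have $c_\nu=1$ and $D_t(x,y)=\|f_t^x-f_t^y\|_2$.

\subsection{Background on Clustering by Diffusion}\label{sec:MM}

Let $X_1,\dots,X_K$, $K\ge2$, be a partition of $X$ into clusters. Put $w_k=\pi(X_k)$, and let $\pi^k$ be $\pi$ conditioned on $X_k$. Define
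\[
\Din=\max_k\max_{x,y\in X_k}D_t(x,y),\qquad
\Dbtw=\min_{k\ne l}\min_{x\in X_k,\,y\in X_l}D_t(x,y).
\]
Let $\Delta_-$ and $\Delta_+$ be the minimum and maximum of $\|\pi^k-\pi^l\|_{\ell^2(\nu)}$ over $k\ne l$.

The successive positions of the walk in $X_k$ form a Markov chain. Its transition matrix $S_{kk}$ is the \emph{stochastic complement} of the diagonal block $P_{kk}$ \citep{Meyer}. It is reversible with respect to $\pi^k$, and $S_{kk}\ge P_{kk}$ entrywise. We assume that every $S_{kk}$ is aperiodic. Let $S$ be the block diagonal matrix with these blocks, and let $\Pi=\lim_t S^t$. Then $\Pi(x,\cdot)=\pi^k$ for $x\in X_k$, so $\Pi$ is the orthogonal projection of $L^2(\pi)$ onto the functions that are constant on each cluster. Put
\[
\delta=2\max_k\max_{x\in X_k}P(x,X\setminus X_k),
\]
and let $\lambda\in(0,1)$ be an upper bound for the moduli of the eigenvalues of $S$ other than $1$. Each row of $P-S$ has absolute sum at most $\delta$. Thus
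\begin{equation}\label{eq:basic}
S\Pi=\Pi S=\Pi,\qquad \|S-\Pi\|_{2\to2}\le\lambda,\qquad \|P-S\|_{2\to2}\le\delta.
\end{equation}

\begin{thm}[\citealp{MM}]\label{thm:MM}
Let $\nu=1$. Let $\kappa$ be the $\ell^\infty$ condition number of a matrix diagonalizing $S$, and let $\gamma(t)$ be the largest value of $\sqrt n\,\|z\|_{\ell^2}/\|z\|_{\ell^1}$ over the rows $z$ of $P^t-\Pi$. If $\ln(2\kappa/\epsilon)/\ln(1/\lambda)<t<\epsilon/(2\delta)$, then
\[
\Din\le\frac{2\epsilon\gamma(t)}{\sqrt n},\qquad \Dbtw\ge\Delta_--\frac{2\epsilon\gamma(t)}{\sqrt n}.
\]
\end{thm}

The arXiv version prints $2\min_k\|\pi^k\|_{\ell^2}$ in place of $\Delta_-$. Since the $\pi^k$ are orthogonal, the argument gives $\Delta_-$, which can equal $\sqrt2\min_k\|\pi^k\|_{\ell^2}$.

The factor $\gamma(t)$ cannot be removed without changing the range of times. Take two clusters of size $n/2$, uniform $\pi$, and $P=(1-\beta)\frac12(I+\Pi)+\beta\one\pi$. Then $S$ is a combination of $I$ and $\Pi$, and we may take $\lambda=1/2$. On each block, the eigenbasis consisting of $\one$ and the vectors $e_i-\frac2n\one$, $i\ge2$, gives $\kappa\le6$. So for small fixed $\beta$, the range in Theorem \ref{thm:MM} contains a time $t$ independent of $n$. At this time $D_t(x,y)^2=2(1-\beta)^{2t}(4^{-t}+O(1/n))$ for all $x\ne y$. Hence $\Din/\Dbtw\to1$, and $\gamma(t)$ has order $\sqrt n$.

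\section{Data Model and Overview of Main Results}\label{sec:overview}

Our data model is the deterministic one of Section \ref{sec:MM}: a reversible chain together with a partition. It covers, in particular, a kernel graph on any sample from a mixture. We write
\[
w=\min_kw_k,\qquad N=1/\min_x\pi(x),\qquad \mu=\lambda+\delta.
\]
If $P$ is symmetric then $N=n$. Let $\eta(t)$ be the maximum, over starting points, of the probability that the walk leaves its initial cluster within $t$ steps. Then $\eta(t)\le1-(1-\delta/2)^t\le t\delta/2$. Finally, let
\[
\tau=\sum_{k=1}^K\tau_k,\qquad
\tau_k=\min\Big\{j\ge1:\ \max_{x,y\in X_k}\Big|\frac{S_{kk}^j(x,y)}{\pi^k(y)}-1\Big|\le\frac12\Big\}.
\]

\subsection{Summary of Main Results}

The first result is a simplified form of Theorem \ref{thm:explicit}.

\begin{thm}\label{thm:summary1}
Let $\nu$ be any weight and let $\epsilon\in(0,1)$. Suppose that one of the following holds:
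\begin{enumerate}[(i)]
\item $\mu<1$ and $\ln(8\sqrt N/\epsilon)/\ln(1/\mu)\le t\le\epsilon/(2\delta)$;
\item $t\ge2\tau\log_2(32/\epsilon)$ and $\eta(t)\le\epsilon/12$.
\end{enumerate}
Then
\[
\Din\le\frac{2\epsilon c_\nu}{\sqrt w},\qquad \Dbtw\ge\Delta_--\frac{2\epsilon c_\nu}{\sqrt w}.
\]
\end{thm}

For $\nu=1$ this is the conclusion of Theorem \ref{thm:MM} with $\gamma(t)$ replaced by $\sqrt{n\max_x\pi(x)/w}$. That quantity is $\sqrt K$ for symmetric $P$ and equal clusters. Condition (ii) involves neither $n$ nor $\kappa$. For example, suppose all kernel values lie in $[c,1]$. Each row of $S_{kk}$ is a mixture of normalized restrictions of kernel rows to $X_k$, so its entries lie in $[c/|X_k|,1/(c|X_k|)]$. Doeblin's argument then bounds $\tau_k$ in terms of $c$ alone.

To state the main result, write $\lambda=1/\cosh\omega$ with $\omega>0$, and set
\begin{equation}\label{eq:times}
h=2\omega\tanh\omega,\qquad t_1=\frac{\ln N}{h},\qquad t_2=\frac{\ln N}{2\ln(1/\lambda)}.
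\end{equation}
We have $t_1<t_2$, because $\ln\cosh\omega=\int_0^\omega\tanh<\omega\tanh\omega$. As $\lambda\to1$, $h\sim4(1-\lambda)$ and $t_2/t_1\to2$. For $v\in(0,1]$ define
\[
F_2(v)=1,\qquad F_3(v)=\tfrac12\sqrt{1+3v^{-2}},\qquad F_K(v)=v^{-1}\quad(K\ge4).
\]

\begin{thm}\label{thm:summary2}
Let $\nu=1/\pi$, and fix $K\ge2$, $\lambda\in(0,1)$ and $\theta>0$. Put
\[
u=\exp\Big(-\frac{\theta}{2h}\Big),\qquad
v=\exp\Big(\frac\theta h-\frac{\theta}{2\ln(1/\lambda)}\Big),\qquad
R=\begin{cases}\dfrac{1-u}{2u-1}\,F_K(v),&u>\frac12,\\[6pt] \infty,&u\le\frac12.\end{cases}
\]
Consider sequences of chains with $K$ clusters of equal mass, such that $N\to\infty$, $\delta\ln N\to\theta$ and $\|S-\Pi\|_{2\to2}\le\lambda+o(1)$.
\begin{enumerate}[(a)]
\item For every such sequence there are times $t\sim t_2$ with $\limsup\Din/\Dbtw\le R$. If $K=2$, the masses need not be equal.
\item There is such a sequence, consisting of symmetric matrices, with $\inf_{t\ge1}\Din/\Dbtw\to R$.
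\end{enumerate}
\end{thm}

As $\theta$ grows, $R$ increases continuously from $0$ to $\infty$. Let $\theta_K(\lambda)$ be the value at which $R=1$. Below this threshold, diffusion distances separate the clusters of every sufficiently large instance. Above it, there are instances that they separate at no time $t\ge1$. We have $\theta_2=2h\ln(3/2)$. As $\lambda\to1$, the relation between $u$ and $v$ becomes $v=u^2$, and $\theta_K/(1-\lambda)$ tends to $8\ln(1/u)$, where $u\in(\frac12,1)$ is as follows.
\[
\begin{array}{c|c|c}
K&\text{equation for }u&\lim_{\lambda\to1}\theta_K/(1-\lambda)\\ \hline
2&3u=2&\approx3.24\\
3&(1-u)\sqrt{1+3u^{-4}}=4u-2&\approx2.52\\
\ge4&2u^3-u^2+u=1&\approx2.42
\end{array}
\]
Theorem \ref{thm:sharp} is a quantitative version of part (a). It also bounds $\Din$ and $\Dbtw$ for arbitrary masses, and it is uniform in $K$ and as $\lambda\to1$.

\subsection{Comparisons with Related Results}

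\subsubsection{Comparison with Earlier Diffusion Distance Estimates}

\citet{Cowen} and \citet{MP} extend Theorem \ref{thm:MM} to families of partitions at several scales. The model of the latter paper retains $\gamma(t)$ and is formulated for $\epsilon<1/\sqrt n$. \citet{CY} prove exact recovery from diffusion affinities for samples from separated manifolds. \citet{CPS} bound $\ell^2$ distances between walk distributions under conductance assumptions, for most starting points rather than all. \citet{Hashemian} states a population bound, for kernels of bounded density, similar in shape to case (ii) of Theorem \ref{thm:summary1}. The argument there bounds an $L^2$ norm by an $L^1$ norm, a step that needs pointwise control of the heat kernel. Lemma \ref{lem:ultra} provides such control in our setting. We are not aware of an earlier sharp threshold for diffusion distances.

\subsubsection{Comparison with Spectral Clustering}\label{sec:BDS}

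The closest result for all points of an arbitrary graph is due to \citet{BDS}. For a partitioned weighted graph, let $\Lap$ be the unnormalized Laplacian and $\Lap_k$ that of the subgraph induced on $X_k$. Let $r$ be the largest total weight joining a vertex to other clusters, divided by $\min_k\lambda_2(\Lap_k)$. They prove an entrywise bound for the Laplacian eigenmap when $r\ln n\le1/(16(1+\max_kn/|X_k|))$. They leave open whether the logarithm is needed, and whether a constant bound on $r$ ensures recovery by spectral clustering.

Thus the order $1/\ln n$ was known to suffice for eigenmaps of balanced clusters. Corollary \ref{cor:fiedler} shows that it is necessary. For two clusters, it also identifies the exact threshold, $r\ln n=4\ln2$, with no assumption on their sizes.

\subsubsection{Comparison with Mixing Time Estimates}

Several of our tools come from the study of mixing. The quantity $h$ is the sharp lower bound of \citet{GMM} for the entropy of a symmetric random walk on a group with spectral radius $\lambda$. The convexity argument in the Appendix is an $L^q$ analogue of theirs. On Ramanujan graphs, $t_1$ and $t_2$ are the $L^1$ and $L^2$ mixing times found by \citet{LP}. Combining a maximal inequality with eigenvalue bounds on small sets follows \citet{BHP}. \citet{PS} use stochastic complements and occupation times to bound total variation mixing times.

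\section{Analysis of Diffusion Processes on Clustered Data}\label{sec:analysis}

We split $f_t^x$ into $\Pi f_t^x$ and $(I-\Pi)f_t^x$. The first part is determined by the row vector of cluster probabilities
\[
a_t^x=\big(P^t(x,X_1),\dots,P^t(x,X_K)\big).
\]
For $b\in\mathbb R^K$ put $\|b\|_*=\|\sum_kb(k)\pi^k\|_{\ell^2(\nu)}$. This is a weighted Euclidean norm. By \eqref{eq:cnu},
\begin{equation}\label{eq:split}
\big|D_t(x,y)-\|a_t^x-a_t^y\|_*\big|\le c_\nu\big(\|(I-\Pi)f_t^x\|_2+\|(I-\Pi)f_t^y\|_2\big).
\end{equation}

Let $Q_{kl}=\sum_x\pi^k(x)P(x,X_l)$ be the averaged chain. When $\nu=1/\pi$, the map $b\mapsto\sum_kb(k)\one_{X_k}/w_k$ is an isometry onto the range of $\Pi$. It sends $a_t^x$ to $\Pi f_t^x$, and turns $b\mapsto bQ$ into $\bar P=\Pi P\Pi$. Since $\|\bar P-\Pi\|_{2\to2}\le\delta$, the matrix $Q$ is self-adjoint for this norm, with spectrum in $[1-\delta,1]$.

We will also use that $\|\Pi\|_{1\to2}\le w^{-1/2}$. Moreover, by \eqref{eq:basic} and Weyl's inequality, the $K$ largest eigenvalues of $P$ lie in $[1-\delta,1]$ and the others lie in $[-\mu,\mu]$.

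\subsection{Near Reducibility in $L^2$}

\begin{lem}\label{lem:recursion}
Let $f\ge0$ with $\|f\|_1\le1$, and put $g_j=(I-\Pi)P^jf$. If $\mu<1$, then
\[
\|g_j\|_2\le\mu^j\|f\|_2+\frac{\delta}{\sqrt w}\min\Big\{j,\frac1{1-\mu}\Big\},\qquad
\|\Pi P^{j+1}f-\bar P\,\Pi P^jf\|_2\le\delta\|g_j\|_2.
\]
\end{lem}

\begin{proof}
By \eqref{eq:basic},
\begin{equation}\label{eq:blocks}
\|(I-\Pi)P(I-\Pi)\|_{2\to2}\le\mu,\qquad \|(I-\Pi)P\Pi\|_{2\to2}=\|\Pi P(I-\Pi)\|_{2\to2}\le\delta.
\end{equation}
Since $\|\Pi P^jf\|_2\le w^{-1/2}$, we get $\|g_{j+1}\|_2\le\mu\|g_j\|_2+\delta w^{-1/2}$. Iterating gives the first bound. The function in the second bound is $\Pi Pg_j$.
\end{proof}

The next lemma transfers uniform mixing from the stochastic complements to the full chain. It makes no assumption on $\delta$.

\begin{lem}\label{lem:ultra}
If $t\ge\tau$, then $\|P^t\|_{1\to2}^2=\max_x\|f_t^x\|_2^2\le6/w$.
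\end{lem}

\begin{proof}
Let $(Y_j)_{j\ge0}$ be the walk started at $x$. Let $\sigma_k$ be the time of its $(\tau_k+1)$-th visit to $X_k$, counting time $0$, and let $\sigma=\min_k\sigma_k$. By the pigeonhole principle, $\sigma\le\tau$.

The law of $Y_{\sigma_k}$ is a mixture of rows of $S_{kk}^{\tau_k}$, so it is at most $\frac32\pi^k$ pointwise. If $Y_\sigma\in X_k$, then $\sigma=\sigma_k$. Hence the law of $Y_\sigma$ is at most $\frac3{2w}\pi$. By the strong Markov property and stationarity, so is the law of $Y_{\sigma+j}$ for every $j\ge0$. Since $[\tau,2\tau]\subset[\sigma,\sigma+2\tau]$, counting visits to $x$ gives
\[
\sum_{j=\tau}^{2\tau}p_j(x,x)\le(2\tau+1)\frac{3\pi(x)}{2w}.
\]
At least $(\tau+1)/2$ of these indices $j$ are even, and for them $p_j(x,x)\ge p_{2\tau}(x,x)$. Therefore $\|f_t^x\|_2^2\le p_{2\tau}(x,x)/\pi(x)\le6/w$.
\end{proof}

For the sharp estimates, put $L=\ln N$ and $s=\sqrt{\ln L/L}$. Fix $\lambda_0\in(0,1)$ and $A\ge1$, and assume
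\begin{equation}\label{eq:regime}
\nu=1/\pi,\qquad \lambda_0\le\lambda<1,\qquad (1+s)t_2\le t\le A/\delta,\qquad N\ge N_0.
\end{equation}
Here $N_0$ is sufficiently large. It depends only on $\lambda_0$ and $A$, as do all implied constants under \eqref{eq:regime}. The quantities $1-\lambda$, $\ln(1/\lambda)$, $\omega^2$ and $h$ are comparable. The ratio $t_2/t_1$ is bounded, and bounded away from $1$. From $\delta t_2\le A$ we obtain
\begin{equation}\label{eq:small}
\delta=O\Big(\frac{1-\lambda}{L}\Big),\qquad
\ln\frac1\mu=\big(1-O(1/L)\big)\ln\frac1\lambda,\qquad
\mu^t\sqrt N=O(e^{-sL/2})=O(s).
\end{equation}

By about time $t_1$, almost all the mass of the walk has moderate density. The following lemma, proved in the Appendix, makes this precise.

\begin{lem}\label{lem:spread}
Assume \eqref{eq:regime}, and let $M=6L^2/w$. There is an integer $T_0=(1+O(s))t_1$ such that $\|(f_{T_0}^x-M)_+\|_1=O(s)$ for all $x$.
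\end{lem}

The remaining mass may dominate $\|f_j^x\|_2$ until time $t_2$, but it has little effect on the cluster probabilities.

\begin{prop}\label{prop:reduction}
Assume \eqref{eq:regime}. There is an integer $T=(1+O(s))t_1$ with $T\le t$ such that, for all $x$,
\[
\|(I-\Pi)f_t^x\|_2+\|a_t^x-a_T^xQ^{t-T}\|_*=O(s)\,w^{-1/2}.
\]
\end{prop}

\begin{proof}
The first term is bounded by Lemma \ref{lem:recursion} and \eqref{eq:small}, since $\|f_0^x\|_2\le\sqrt N$.

Let $T=T_0+\lceil2\ln L/\ln(1/\mu)\rceil$. Then $T=(1+O(s))t_1\le t_2$. The second term equals $\|Bf_{T_0}^x\|_2$, where
\[
B=\Pi P^{t-T_0}-\bar P^{\,t-T}\Pi P^{T-T_0}.
\]
Write $f_{T_0}^x=f'+f''$ with $f'=\min\{f_{T_0}^x,M\}$. Since $\|B\|_{1\to2}\le2w^{-1/2}$, Lemma \ref{lem:spread} gives $\|Bf''\|_2=O(s)w^{-1/2}$.

Next, $\|f'\|_2\le\sqrt M$ and $\mu^{T-T_0}\le L^{-2}$. By the first bound of Lemma \ref{lem:recursion}, $\|(I-\Pi)P^jf'\|_2=O(1/L)w^{-1/2}$ for all $j\ge T-T_0$. Now telescope the second bound of that lemma over $T-T_0\le j<t-T_0$. As $\bar P$ is a contraction and $\delta t\le A$, we get $\|Bf'\|_2=O(1/L)w^{-1/2}$.
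\end{proof}

\subsection{Diffusion Distance Estimates}

We need one fact about the probability simplex. Let $e_1,\dots,e_K$ be its vertices.

\begin{lem}\label{lem:simplex}
Let $u\in[0,1]$, and let $b,b'$ be probability vectors with $b(k)\ge u$ and $b'(l)\ge u$.
\begin{enumerate}[(a)]
\item If $k=l$, then for every stochastic matrix $H$,
\[
\|(b-b')H\|_*\le(1-u)\max_{i,j}\|(e_i-e_j)H\|_*\le(1-u)\Delta_+.
\]
\item If $k\ne l$, then $\|b-b'\|_*\ge(2u-1)\Delta_-$.
\end{enumerate}
\end{lem}

\begin{proof}
A difference of two probability vectors is a convex combination of the vectors $e_i-e_j$. In case (a), $b-b'$ is $1-u$ times such a difference, and $(e_i-e_j)H$ is itself such a difference. This gives both inequalities. In case (b) we may assume $u>1/2$. Then coordinates $k$ and $l$ of $b-b'$ have modulus at least $2u-1$, so $\|b-b'\|_*\ge(2u-1)\|e_k-e_l\|_*$.
\end{proof}

\begin{thm}\label{thm:explicit}
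Let $E(t)=\sqrt w\max_x\|(I-\Pi)f_t^x\|_2$. For every weight $\nu$ and every $t$,
\[
\Din\le\eta(t)\Delta_++\frac{2c_\nu}{\sqrt w}E(t),\qquad
\Dbtw\ge(1-2\eta(t))\Delta_--\frac{2c_\nu}{\sqrt w}E(t).
\]
Moreover:
\begin{enumerate}[(i)]
\item if $\mu<1$, then $E(t)\le\mu^t\sqrt N+\delta\min\{t,1/(1-\mu)\}$;
\item if $t\ge2\tau$, then $E(t)\le7\eta(t)+4\cdot2^{-\lfloor t/(2\tau)\rfloor}$.
\end{enumerate}
\end{thm}

\begin{proof}
For $x\in X_k$ we have $a_t^x(k)\ge1-\eta(t)$. The bounds on $\Din$ and $\Dbtw$ follow from \eqref{eq:split} and Lemma \ref{lem:simplex}. Statement (i) follows from Lemma \ref{lem:recursion}.

For (ii), the stochastic matrices $P^j$ and $S^j$ both dominate the block diagonal matrix with blocks $P_{kk}^j$, whose row sums are at least $1-\eta(j)$. So $\|P^j-S^j\|_{\infty\to\infty}\le2\eta(j)$. Also $\|S_{kk}^{\tau_k}-\one\pi^k\|_{\infty\to\infty}\le1/2$, and submultiplicativity gives $\|S^j-\Pi\|_{\infty\to\infty}\le2^{-\lfloor j/\tau\rfloor}$ for $j\ge\tau$.

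Let $i=\lfloor t/2\rfloor$ and $j=t-i$. The self-adjoint operators $P^i-\Pi$ and $P^j-\Pi$ then have norm at most $d=2\eta(t)+2^{-\lfloor t/(2\tau)\rfloor}$ on both $L^1$ and $L^2$. We have
\[
P^t-\Pi=P^i(P^j-\Pi)+(P^i-\Pi)\Pi,
\]
so Lemma \ref{lem:ultra} gives $\|P^t-\Pi\|_{1\to2}\le(\sqrt6+1)d/\sqrt w$. Finally $\|(I-\Pi)f_t^x\|_2\le\|(P^t-\Pi)f_0^x\|_2$, and $\sqrt6+1<3.5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:summary1}]
Since $\Delta_-\le\Delta_+\le\sqrt2c_\nu/\sqrt w$, it suffices to check that $\sqrt2\eta(t)+E(t)\le\epsilon$. In case (i), $\eta(t)\le\epsilon/4$ and $E(t)\le5\epsilon/8$. In case (ii), $\eta(t)\le\epsilon/12$ and $E(t)\le5\epsilon/6$.
\end{proof}

We now prove the main estimate.

\begin{thm}\label{thm:sharp}
Assume \eqref{eq:regime}, and put $u=e^{-\delta t_1/2}$ and $v=e^{-\delta(t-t_1)}$. There is $C=C(\lambda_0,A)$ such that:
\begin{enumerate}[(a)]
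\item $\Din\le(1-u+Cs)\Delta_+$.
\item $\Dbtw\ge(2u-1)v\Delta_--Cs\Delta_+$.
\item If $u\ge\frac12+\frac1A$, and either $K=2$ or all $w_k$ are equal, then
\[
\frac{\Din}{\Dbtw}\le\frac{1-u}{2u-1}F_K(v)+Cs.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $T$ from Proposition \ref{prop:reduction}, and let $H=Q^{t-T}$. Since $w^{-1/2}\le\Delta_+$, that proposition and \eqref{eq:split} give
\begin{equation}\label{eq:reduced}
D_t(x,y)=\|(a_T^x-a_T^y)H\|_*+O(s)\Delta_+.
\end{equation}
For $x\in X_k$ we have $a_T^x(k)\ge u'$, where $u'=(1-\delta/2)^T=u+O(s)$. The least eigenvalue $\alpha$ of $H$ satisfies $\alpha\ge(1-\delta)^{t-T}=v+O(s)$, and $\|bH\|_*\ge\alpha\|b\|_*$ for all $b$. Put $G=\max_{i,j}\|(e_i-e_j)H\|_*$. By Lemma \ref{lem:simplex}, $G\le\Delta_+$ and
\[
\Din\le(1-u')G+O(s)\Delta_+,\qquad \Dbtw\ge(2u'-1)\alpha\Delta_--O(s)\Delta_+.
\]
This proves (a) and (b).

In case (c), $\Delta_-=\Delta_+=:\Delta$, and $(2u'-1)\alpha$ is bounded away from zero. The function $F_K$ is nonincreasing and is Lipschitz away from $0$. So it suffices to show that $G\le\alpha F_K(\alpha)\Delta$.

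For $K\ge4$ this is the bound $G\le\Delta$. For $K=2$, the vector $e_1-e_2$ is a left eigenvector of $H$ with eigenvalue $\alpha$, so $G=\alpha\Delta$.

For $K=3$, the masses are equal, so $\|\cdot\|_*$ is a multiple of the Euclidean norm and $Z=H^2$ is symmetric and stochastic. Let $\Sigma=Z_{12}+Z_{13}+Z_{23}$. Then $3-2\Sigma=\operatorname{tr}Z\le2+\alpha^2$. For $i\ne j$,
\[
\|(e_i-e_j)H\|_{\ell^2}^2=Z_{ii}+Z_{jj}-2Z_{ij}=2-\Sigma-3Z_{ij}\le\frac{3+\alpha^2}{2}.
\]
As $\|e_i-e_j\|_{\ell^2}^2=2$, we get $G\le\frac12\sqrt{3+\alpha^2}\,\Delta=\alpha F_3(\alpha)\Delta$.
\end{proof}

Unlike the bound in Theorem \ref{thm:MM}, the bound in (a) does not grow with $t$. It remains true after time $A/\delta$, because $D_t$ is nonincreasing for $\nu=1/\pi$. Theorem \ref{thm:summary2}(a) follows from (c), applied with $\lambda+o(1)$ in place of $\lambda$, with $t=\lceil(1+s)t_2\rceil$ and with $A$ large.

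\subsection{Example: An Extremal Family}\label{sec:example}

We prove Theorem \ref{thm:summary2}(b). Each cluster will consist of a core, which carries almost all its mass, and $K$ long thin tails. A walk started far out in a tail leaks while it travels to the core. The leaked mass lands in a heavier tail of another cluster, and so rarely returns. In addition, the cores of clusters $1$ and $2$ exchange mass at the largest permitted rate. In this section $K,\lambda,\theta$ are fixed, $u,v$ are as in Theorem \ref{thm:summary2}, and an integer $m$ tends to infinity.

\paragraph{Construction.}
Let $c_j=\lceil m^2e^{2\omega(m-j)}\rceil$ for $0\le j\le m$, and $c_{-1}=m^2c_0$. On the set of \emph{levels} $\{0,\dots,m\}$, give the edge $\{j,j+1\}$ weight $c_j$. Add a loop of weight $c_{-1}$ at $0$ and a loop of weight $c_m$ at $m$. Level $j$ has degree $d_j=c_{j-1}+c_j$. The random walk $J$ on this weighted graph satisfies
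\begin{equation}\label{eq:J}
J(j,j-1)=\frac{1+\tanh\omega}{2}+O(m^{-2})\quad(j\ge1),\qquad J(0,0)=1-O(m^{-2}).
\end{equation}

A \emph{type} is a pair $(k,l)\in\{1,\dots,K\}^2$. Its weight is $m$ if $k=l$, and $1$ otherwise. The states are the triples $(j,k,l)$, and such a state belongs to cluster $k$. Its \emph{size} is $d_j$ times the weight of its type. Let $n$ be the total size and let $\pi$ be size divided by $n$. The clusters have equal mass, and $\ln n=2\omega m+O(\ln m)$. We compute $t_1,t_2$ with $N=n$, so that $t_1\sim m/\tanh\omega$.

Put $\beta=\theta/(2\ln n)$. Let $Q_0$ be the $K$-state chain that exchanges $1$ and $2$ with probability $\beta$ and otherwise stays put. In one step of $P$, the level moves according to $J$, and the type changes as follows.
\begin{itemize}
\item If the level uses the loop at $0$, the cluster label moves according to $Q_0$. A new type in the resulting cluster is then drawn with probability proportional to weight.
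\item Otherwise, for all $k\ne l$, the type $(k,l)$ becomes $(l,l)$ with probability $\beta$, and $(l,l)$ becomes $(k,l)$ with probability $\beta/m$. With the remaining probability the type is unchanged.
\end{itemize}
Both rules are reversible for the type weights, and the choice of rule depends only on the undirected edge used by the level. So $P$ is reversible for $\pi$. It is irreducible, and $\delta=2\beta$ for large $m$.

To obtain a symmetric matrix on $n$ points, replace each state by as many copies as its size, and let each step end at a uniformly chosen copy. This preserves $\delta$ and all diffusion distances at times $t\ge1$. It only adds zeros to the spectra of $P$ and $S$. We may therefore compute with the original states.

\paragraph{The spectrum of $S$.}
Let $J^\circ$ be $J$ with its $(0,0)$ entry set to zero. It is similar to a symmetric tridiagonal matrix with off-diagonal entries $\sqrt{J(j,j+1)J(j+1,j)}$. By \eqref{eq:J} these are at most $\lambda/2+o(1)$, and so is the only nonzero diagonal entry, $J(m,m)$. Each row has at most two nonzero entries, so the spectral radius of $J^\circ$ is at most $\lambda+o(1)$. Since $J-J^\circ$ is positive semidefinite of rank one, interlacing gives the same bound for all eigenvalues of $J$ other than $1$.

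Let $P_0$ be the chain obtained by setting $\beta=0$. On each cluster, split functions of the type into constants and functions of mean zero. This decomposes $P_0$ into one copy of $J$ and $K-1$ copies of $J^\circ$. Hence $\|P_0-\Pi\|_{2\to2}\le\lambda+o(1)$. Both $P-P_0$ and $P-S$ have norm at most $\delta$, so $\|S-\Pi\|_{2\to2}\le\lambda+o(1)$. In particular, \eqref{eq:blocks} and Lemma \ref{lem:recursion} hold with $\mu=\lambda+o(1)$.

\paragraph{Distances at one time.}
Fix $\xi\in(0,1)$, and let $j=\lfloor\xi m\rfloor$ and $T=\lfloor\sqrt\xi\,t_2\rfloor$. Start the walk at $x=(j,k,l)$. By \eqref{eq:J} and the law of large numbers, with probability tending to one the level first reaches $0$ at time $\xi t_1+o(m)$, and then stays there until time $T=O(m)$.

Before the level reaches $0$, a transition out of a type of weight $m$ occurs with probability $O(m\cdot\beta/m)=o(1)$. If $k\ne l$, the initial type survives until then with probability $(1-\beta)^{\xi t_1}+o(1)=u^\xi+o(1)$. Afterwards the cluster label follows $Q_0$. Therefore, also when $k=l$,
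\begin{equation}\label{eq:limit}
a_T^x=\big(u^\xi e_k+(1-u^\xi)e_l\big)V+o(1).
\end{equation}
Here $V$ fixes the vectors orthogonal to $e_1-e_2$, and multiplies $e_1-e_2$ by
\[
v_\xi=\exp\Big(\frac{\xi\theta}{h}-\frac{\sqrt\xi\,\theta}{2\ln(1/\lambda)}\Big).
\]
Since $\pi(x)\ge n^{-\xi-o(1)}$, we also have
\begin{equation}\label{eq:fast}
\mu^T\|f_0^x\|_2\le n^{(\xi-\sqrt\xi)/2+o(1)}\to0.
\end{equation}
By Lemma \ref{lem:recursion} and \eqref{eq:split}, $D_T(x,y)=\sqrt K\|a_T^x-a_T^y\|_{\ell^2}+o(1)$ for all states $x,y$ of level $j$.

Suppose now that $u^\xi>1/2$. Let $y=(j,1,2)$ and $y'=(j,2,1)$. Let $x=(j,k,l)$ and $x'=(j,k,k)$, where $(k,l)$ is $(1,2)$ if $K=2$, $(3,1)$ if $K=3$, and $(3,4)$ if $K\ge4$. In each case $\|(e_k-e_l)V\|_{\ell^2}=\sqrt2\,v_\xi F_K(v_\xi)$. Thus
\begin{equation}\label{eq:pairs}
D_T(x,x')\to\sqrt{2K}(1-u^\xi)v_\xi F_K(v_\xi),\qquad
D_T(y,y')\to\sqrt{2K}(2u^\xi-1)v_\xi.
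\end{equation}
The states $x,x'$ lie in one cluster, and $y,y'$ do not. Let $R_\xi$ be the ratio of the two limits.

\paragraph{Later times.}
Call the $K$ largest eigenvalues of $P$ \emph{slow}. Exchanging the labels $1$ and $2$ in both coordinates of the type commutes with $P$, $S$ and $\Pi$. So the even and the odd functions form invariant subspaces. On odd functions $\Pi$ has rank one, and by Weyl's inequality exactly one slow eigenvalue $\zeta_*$ belongs to that subspace. We claim that it is the least slow eigenvalue.

Let $P\psi=\zeta\psi$ with $\zeta$ slow and $\psi\ne0$ even or odd. By \eqref{eq:blocks},
\[
(\zeta-\mu)\|(I-\Pi)\psi\|_2\le\delta\|\Pi\psi\|_2,\qquad
\|(\bar P-\zeta)\Pi\psi\|_2\le\delta\|(I-\Pi)\psi\|_2.
\]
So $\zeta$ is within $O(\delta^2)$ of an eigenvalue of $Q$ of the same parity. In stationarity the level uses the loop at $0$ with probability $1-O(m^{-2})$, whence $Q=Q_0+o(\delta)$. The matrix $Q_0$ acts as $1-\delta$ on odd vectors and as the identity on even ones. Hence $\zeta_*=1-\delta+o(\delta)$, while the other slow eigenvalues are $1-o(\delta)$. This proves the claim.

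The function $f_T^y-f_T^{y'}$ is odd. By \eqref{eq:fast}, the function $f_T^x-f_T^{x'}$ is within $o(1)$ of its projection on the slow eigenspaces. Therefore, uniformly in $t\ge T$,
\[
D_t(y,y')\le\zeta_*^{t-T}D_T(y,y'),\qquad D_t(x,x')\ge\zeta_*^{t-T}\big(D_T(x,x')-o(1)\big).
\]
By \eqref{eq:pairs}, $\inf_{t\ge T}\Din/\Dbtw\ge R_\xi-o(1)$.

\paragraph{Earlier times.}
Let $i=\lfloor\sqrt m\rfloor$. The paths of length $2i$ from level $m$ to itself that use no loop are counted by a Catalan number, which is $(4-o(1))^i$. Each has probability $(\lambda^2/4+o(1))^i$. Hence $J^{2i}(m,m)\ge(\lambda-o(1))^{2i}$. Jensen's inequality for the spectral measure of $J$ at $m$ gives $J^{2T}(m,m)\ge J^{2i}(m,m)^{T/i}$.

Let $z=(m,1,1)$. Averaging over types does not increase the $L^2$ norm, so for $t\le T$,
\[
\|f_t^z\|_2^2\ge\|f_T^z\|_2^2\ge J^{2T}(m,m)\,\frac{d_0+\dots+d_m}{d_m}\ge n^{1-\sqrt\xi-o(1)}\to\infty.
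\]
The states $(0,1,1)$ and $(0,2,2)$ have mass $1/K-o(1)$, so the densities of walks started there are bounded at all times. Comparing $z$ with the first of them shows that $\Din\to\infty$ uniformly in $1\le t\le T$. Comparing the two with each other shows that $\Dbtw=O(1)$.

\paragraph{Conclusion.}
We have shown that $\liminf_m\inf_{t\ge1}\Din/\Dbtw\ge R_\xi$ whenever $\xi<1$ and $u^\xi>1/2$. The chains do not depend on $\xi$. As $\xi$ increases to the supremum of its admissible values, $R_\xi\to R$. Together with part (a), this proves Theorem \ref{thm:summary2}(b). \qed

\section{Performance Guarantees for Clustering}\label{sec:guarantees}

We recall LUND in the form in which $K$ is given. Let $p$ be a positive density estimate on $X$ with distinct values. Let $\rho_t(x)$ be the diffusion distance from $x$ to the nearest point of higher density, or $\max_yD_t(x,y)$ if there is none. The $K$ points with the largest scores $p(x)\rho_t(x)$ receive distinct labels. The other points, in decreasing order of density, take the label of their nearest point of higher density. Let $\M=\{\max_{X_k}p:1\le k\le K\}$ and $\chi=\max\M/\min\M$.

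\begin{cor}\label{cor:lund}
LUND labels every point correctly in each of the following cases.
\begin{enumerate}[(a)]
\item The hypotheses of Theorem \ref{thm:summary1} hold, and $2\epsilon(1+\chi)c_\nu<\sqrt w\,\Delta_-$.
\item The hypotheses of Theorem \ref{thm:sharp}(c) hold, and $\frac{1-u}{2u-1}F_K(v)+Cs<1/\chi$.
\end{enumerate}
\end{cor}

\begin{proof}
In both cases $\chi\Din<\Dbtw$, which is the criterion of \citet{MM}. Indeed, the densest point of each cluster has score at least $\Dbtw\min\M$, and every other point has score at most $\Din\max\M$. So the former points are selected. Since $\Din<\Dbtw$, every other point takes its label from its own cluster.
\end{proof}

For $\nu=1/\pi$ and equal masses, the condition in (a) reads $\epsilon<1/(\sqrt2(1+\chi))$. It does not depend on $n$ or $K$.

We turn to the question of \citet{BDS}, with $r$ and $\Lap$ as in Section \ref{sec:BDS}. A Fiedler vector is an eigenvector for the second smallest eigenvalue of $\Lap$. Say that it \emph{separates} two clusters if all its values on one of them exceed all its values on the other.

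\begin{cor}\label{cor:fiedler}
Let $K=2$ and $c>0$.
\begin{enumerate}[(a)]
\item If a connected weighted graph on $n\ge n_0(c)$ vertices satisfies $r\ln n\le4\ln2-c$, then its Fiedler vector separates the clusters.
\item There are arbitrarily large connected weighted graphs, with clusters of equal size and $r\ln n\le4\ln2+c$, whose Fiedler vector does not separate the clusters.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\zeta$ be the second largest eigenvalue of a chain $P$ with two clusters, and $\psi$ a corresponding unit eigenfunction. Expanding in eigenfunctions gives
\begin{equation}\label{eq:fiedler}
\big|a_t^x(1)-w_1-\zeta^t\langle\psi,\one_{X_1}\rangle\psi(x)\big|\le\mu^t\|f_0^x\|_2.
\end{equation}

(a) The proofs of Lemma \ref{lem:recursion}, Lemma \ref{lem:spread} and Proposition \ref{prop:reduction} use $S$ only through its self-adjointness and \eqref{eq:basic}. We may therefore apply them to $P=I-\varepsilon\Lap$ and $S=I-\varepsilon(\Lap_1\oplus\Lap_2)$ for small $\varepsilon>0$. Here $N=n$, $1-\lambda=\varepsilon\min_k\lambda_2(\Lap_k)$ and $\delta=2r(1-\lambda)$, and $\psi$ is the Fiedler vector.

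As $\varepsilon\to0$, we have $\delta t_2\to r\ln n<3$ and $u=e^{-\delta t_1/2}\to e^{-r\ln n/4}$. Choose $\varepsilon$ so small that $u\ge\frac12e^{c/8}$, and that \eqref{eq:regime} holds with $\lambda_0=1/2$, $A=6$ and $t=\lceil(1+s)t_2\rceil$. A vector $b\in\mathbb R^2$ with zero sum satisfies $|b(1)|\le\sqrt w\|b\|_*$, and $Q$ multiplies it by a number in $[1-\delta,1]$. So for $x\in X_1$ and $y\in X_2$, Proposition \ref{prop:reduction} gives
\[
a_t^x(1)-a_t^y(1)\ge(1-\delta)^{t-T}\big(2(1-\delta/2)^T-1\big)-O(s)\ge e^{-6}(e^{c/8}-1)-O(s).
\]
By \eqref{eq:fiedler} and \eqref{eq:small}, for large $n$ the difference $\psi(x)-\psi(y)$ has the same nonzero sign for all such pairs.

(b) Take the symmetric chain of Section \ref{sec:example} with $K=2$ and $\theta>2h\ln2$, so that $u<1/2$. Use its off-diagonal entries as edge weights. Then $\Lap=I-P$. Since $\|\Lap-\Lap_1\oplus\Lap_2\|_{2\to2}\le\delta$, we have $\min_k\lambda_2(\Lap_k)\ge1-\lambda-o(1)$, and hence
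\[
r\ln n\le\frac{\theta}{2(1-\lambda)}+o(1).
\]
This is eventually below $4\ln2+c$ if $\lambda$ is close to $1$ and $\theta$ is close to $2h\ln2$.

Choose $\xi<1$ with $u^\xi<1/2$. By \eqref{eq:limit}, the values of $a_T^x(1)-\frac12$ at the states $(j,1,1)$, $(j,2,1)$ and $(j,1,2)$ converge respectively to
\[
\tfrac12v_\xi\ >\ (\tfrac12-u^\xi)v_\xi\ >\ (u^\xi-\tfrac12)v_\xi.
\]
By \eqref{eq:fiedler} and \eqref{eq:fast}, a value of $\psi$ on $X_2$ lies strictly between two of its values on $X_1$.
\end{proof}

Sweep cuts and $2$-means both split the Fiedler vector at a threshold. So no positive constant bound on $r$ guarantees exact recovery by either rounding.

\section{Conclusions and Future Work}\label{sec:conclusions}

For reversible chains, the passage from $\ell^1$ to $\ell^2$ in the analysis of diffusion distances need not cost a power of $n$. For balanced clusters, separation holds once escape is unlikely on the scale of their uniform mixing times. If only the leakage and the spectral gap are known, a factor $\ln N$ is unavoidable, and Theorem \ref{thm:summary2} gives the exact worst case.

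Several questions remain. For $K\ge3$ clusters of unequal masses, Theorem \ref{thm:sharp} bounds both distances, but we have not determined their worst ratio. Our proofs use reversibility, and so do not cover directed graphs. Finally, the extremal examples are weighted graphs with long thin tails, and are not samples from a fixed mixture. For such samples case (ii) of Theorem \ref{thm:summary1} is the natural tool, and it would be useful to estimate $\tau$ and $\eta(t)$ when the kernel scale shrinks with $n$.

\appendix

\section{Proof of Lemma \ref{lem:spread}}

We use the following consequence of Starr's maximal inequality \citep[Proposition 1.5 of the arXiv version]{NPZ}. For every finite reversible chain and every state $x$,
\[
\sum_y\sup_{j\ge0}p_j(x,y)\le2e\max\Big\{1,\ln\frac1{\pi(x)}\Big\}.
\]
Fix $x$, write $f_j=f_j^x$, and let $U=\{y:\sup_jf_j(y)>M\}$. By Markov's inequality, $\pi(U)\le2eL/M\le w/L$. If $g$ is supported in $U$, then Cauchy--Schwarz on each cluster gives $\|\Pi g\|_2^2\le\|g\|_2^2/L$. By \eqref{eq:basic} and \eqref{eq:small}, and since $1/L\le s^2$,
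\begin{equation}\label{eq:dirichlet}
\langle g,Pg\rangle\le(\lambda+\delta)\|g\|_2^2+(1-\lambda)\|\Pi g\|_2^2\le\big(\lambda+O(s^2h)\big)\|g\|_2^2.
\end{equation}

We transfer this bound to $L^q$, where $q=1/(1-s)$. Put $\alpha=2/q-1=1-2s\in(0,1)$. The function $\Phi$ on $[1,\infty)$ defined by $\Phi(\cosh y)=\cosh(\alpha y)$ has derivative $\alpha\sinh(\alpha y)/\sinh y\in(0,1)$. This derivative decreases in $y>0$, because $y\coth y$ increases. So $\Phi$ is concave and lies below its tangent at $1/\lambda=\cosh\omega$:
\[
\cosh(\alpha y)\le b_0+b_1\cosh y\quad(y\in\mathbb R),\qquad \lambda b_0+b_1=\lambda\cosh(\alpha\omega).
\]
Here $0<b_1<1$. Taking $y=0$ shows that $b_0>0$, and $b_0\le\cosh(\alpha\omega)\le1/\lambda_0$. For $a,a'>0$, substitute $e^y=(a/a')^{q/2}$ and multiply by $(aa')^{q/2}$. This gives
\[
\frac{a^{q-1}a'+a\,a'^{\,q-1}}{2}\le b_0(aa')^{q/2}+b_1\frac{a^q+a'^{\,q}}{2},
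\]
which extends by continuity to $a,a'\ge0$.

Let $G\ge0$ be supported in $U$. Apply the last inequality to $a=G(y)$ and $a'=G(y')$, and sum against the symmetric measure $\pi(y)P(y,y')$. With \eqref{eq:dirichlet}, we obtain
\[
\langle G^{q-1},PG\rangle\le b_0\langle G^{q/2},PG^{q/2}\rangle+b_1\|G\|_q^q\le\big(\lambda\cosh(\alpha\omega)+O(s^2h)\big)\|G\|_q^q.
\]
Now $\lambda\cosh(\alpha\omega)=\cosh(2s\omega)-\tanh\omega\,\sinh(2s\omega)=1-sh+O(s^2h)$. So there is $C_1=C_1(\lambda_0,A)>0$ such that
\begin{equation}\label{eq:Lq}
\langle G^{q-1},PG\rangle\le\varrho\,\|G\|_q^q,\qquad \varrho=e^{-sh(1-C_1s)}.
\end{equation}

Put $C_2=C_1+1$, and set
\[
z=e^{sh(1-C_2s)},\qquad T_0=\Big\lceil\frac{(1+s)t_1}{1-C_2s}\Big\rceil=(1+O(s))t_1.
\]
Then $z>1$, $z\varrho=e^{-s^2h}$, and $z^{T_0}\ge e^{s(1+s)L}=N^sL$.

Let $\phi_j=(f_j-M)_+$. These functions are supported in $U$, and $\phi_{j+1}\le P\phi_j$ by Jensen's inequality. In particular $\|\phi_j\|_1$ is nonincreasing. The function $G=\sum_{j=0}^{T_0}z^j\phi_j$ satisfies $G\le f_0+zPG$. Pairing with $G^{q-1}$, and using H\"older's inequality and \eqref{eq:Lq}, we find
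\[
(1-z\varrho)\|G\|_q\le\|f_0\|_q=\pi(x)^{-s}\le N^s.
\]
On the other hand, $\|G\|_q\ge\|G\|_1\ge\|\phi_{T_0}\|_1\sum_{j=0}^{T_0}z^j$. Since $z-1=O(sh)$ and $1-z\varrho$ is comparable to $s^2h$,
\[
\|\phi_{T_0}\|_1\le\frac{z-1}{1-z\varrho}\cdot\frac{N^s}{z^{T_0+1}-1}=O\Big(\frac1{sL}\Big)=O(s).
\]
This proves the lemma. \qed

\end{document}
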